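# Nonlinear least squares — the Levenberg algorithm with simple decrease, for almost every problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Osborne's convergence theorem for the Levenberg algorithm requires each step to achieve a fixed fraction of the predicted reduction in the sum of squares. The older rule of accepting any reduction can fail. We show that it nevertheless suffices for almost every $C^2$ problem with $n$ residuals and $p<n$ variables. Here "almost every" refers to a polynomial perturbation of arbitrary residuals or, for models with an interpolation property, to the data alone. The scaling is constant or Marquardt's, and the damping is raised and lowered by fixed factors. On such a problem every bounded run converges R-linearly to a nondegenerate stationary point, whatever its starting point. If $n\ge 2p$, every other run tends to infinity. When the damping is confined to a fixed compact countable set, sufficient decrease holds automatically, in bounded regions, over any $p+1$ consecutive steps. This number cannot be reduced.

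## 1. Introduction

Let $f:\mathbb R^p\to\mathbb R^n$ be twice continuously differentiable, with $p<n$, and consider the minimisation of

$$F(x)=\|f(x)\|^2. \tag{1.1}$$

The method of Levenberg [7] and Marquardt [8] sets $x_{i+1}=x_i+h_i$, where $h_i$ minimises

$$\|r_i\|^2=\|f(x_i)+A_ih_i\|^2+\gamma_i^2\|B_ih_i\|^2. \tag{1.2}$$

Here $A_i=A(x_i)$ is the Jacobian of $f$, $B_i$ is a scaling matrix, and $\gamma_i\ge0$. Osborne [11, Theorem 2.1] proved that if $\{\gamma_i\}$ is bounded and

$$F(x_i)-F(x_{i+1})\ge 2\sigma\,\bigl(F(x_i)-\|r_i\|^2\bigr) \tag{1.3}$$

for a fixed $\sigma>0$, then the limit points of $\{x_i\}$ are stationary. He proposed (1.3) as a replacement for the unreliable test that $F$ merely decrease, which is the test in Marquardt's basic rule.

Later theory gives stronger conclusions, but keeps a requirement of the same kind. This is true of Moré's trust region formulation [10], of the complexity and local convergence results in [2], [9] and [17], and of the treatment of singular scaling in [4]. It is also true of the theorem of Absil, Mahony and Andrews [1] on convergence of the whole sequence for analytic objectives.

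The closest results with simple decrease concern other methods. Powell [12] allows a trust region method to accept any reduction, but still uses a positive ratio threshold to adjust the radius, and obtains $\liminf\|\nabla F(x_i)\|=0$. Yuan [18] showed that nonstationary limit points can then occur; see [13] for a recent account. Pattern search methods can use simple decrease because their iterates lie on lattices (Torczon [16]). We know of no corresponding global theorem for the Levenberg algorithm when both acceptance and the adjustment of $\gamma$ depend only on whether $F$ went down.

This paper treats the case $\sigma=0$. For almost every $f$, and with the usual multiplicative rules for $\gamma$, we show that every bounded run converges, at an R-linear rate, to a single nondegenerate stationary point (Theorems 2.1 and 2.3, Corollary 2.1). If $n\ge2p$ it is enough that the run have a finite limit point. No starting point is excluded, and no upper or positive lower bound is imposed on $\gamma$ in the algorithm. The price of removing (1.3) is an exceptional set of problems and a discreteness condition on $\{\gamma_i\}$. The examples in Section 3 show that neither can be dropped.

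*Remark (i).* Throughout, $W=B^TB$ is either a fixed positive definite matrix or Marquardt's scaling $\operatorname{diag}(A^TA)$. The latter is the choice implemented in [11]. We do not assume that its inverse is bounded.

*Remark (ii).* Our use of "almost every" is that of prevalence [6]. The idea that a generic function cannot be constant along too many points of an orbit, with periodic orbits counted separately, comes from the delay embedding theorems of Takens [15] and of Sauer, Yorke and Casdagli [14]. Those theorems do not apply here, since $f$ determines both the iteration and the observed function, and the iteration changes with $\gamma_i$. The trapping argument that ends the proof of Theorem 2.1 is of a familiar kind; compare [1].

## 2. The algorithm

We first identify the configurations that can obstruct convergence. We then prove convergence for problems free of them, and show that almost every problem is of this kind. Finally we check that the usual rules for $\gamma$ meet the hypotheses.

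Write $G=A^TA$, $g=A^Tf=\frac12\nabla F$, and $H=\frac12\nabla^2F=G+\sum_l f_l\nabla^2f_l$, where the $f_l$ are the components of $f$. We say that $x'$ *follows* $x$ with parameter $\gamma$ if the normal equations of (1.2) hold:

$$\bigl(G(x)+\gamma^2W(x)\bigr)(x'-x)=-g(x). \tag{2.1}$$

If the matrix is singular, any solution is allowed. The relation (2.1) is preserved under limits, and $x'=x$ implies that $x$ is stationary.

Fix a closed countable set $\Gamma\subset[0,\infty)$ containing $0$. Fix also a nonempty set $\Theta\subset(0,\infty)$ with only finitely many elements in each bounded interval. A sequence $\{\gamma_i\}$ is

- of *type I* if every $\gamma_i\in\Gamma$;
- of *type II* if every $\gamma_i>0$, every ratio $\gamma_{i+1}/\gamma_i$ lies in $\Theta$, and $\gamma_k\ne\gamma_i$ whenever $k\ge i+2$.

A *level chain* is a finite or infinite sequence $z_0,z_1,\dots$ in which each point follows the previous one and all the $F(z_j)$ are equal.

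Let $z$ be a stationary point at which $A$ has rank $p$, and evaluate $G,W,H$ at $z$. The linearisation of (2.1) is

$$u_{j+1}=u_j-(G+\gamma_j^2W)^{-1}Hu_j. \tag{2.2}$$

A *linearised level chain* at $z$ is a real solution of (2.2) with $u_0\neq0$ for which all the $u_j^THu_j$ are equal.

The expressions

$$Q_j(u_0)=u_j^THu_j-u_0^THu_0,\qquad j=1,\dots,p,$$

are $p$ quadratic forms in $p$ variables. Their resultant is a polynomial in their coefficients which vanishes exactly when they have a common nonzero complex zero [5, Chapter 3, §2]. Denote it by $R(\gamma_0,\dots,\gamma_{p-1})$. It is a polynomial in $H$, and a rational function of the $\gamma_j$ with no real poles.

**Definition.** The function $f$ is *regular*, for the given $\Gamma$, $\Theta$ and scaling, if the following hold.

(a) $W$ is positive definite everywhere. The matrix $A$ has rank $p$ at every stationary point, and at every point if $n\ge2p$.

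(b) Every level chain $z_0,\dots,z_{p+1}$ with parameters in $\Gamma$ begins at a stationary point.

(c) No infinite level chain with parameters of type II has three consecutive points that are all distinct.

(d) At every stationary point, $R$ has no zero in $\Gamma^p$.

Condition (d) implies that stationary points are nondegenerate, since a null vector of $H$ is a common zero of the $Q_j$.

**LEMMA 2.1.** *Let $\{\gamma_i\}$ be of type I or II. Suppose that, for some indices $i_\nu$, the finite limit $\hat\gamma_j=\lim_\nu\gamma_{i_\nu+j}$ exists for each $j\ge0$. Then $\{\hat\gamma_j\}$ is of type I or has a tail of type II.*

PROOF. For type I this holds because $\Gamma$ is closed. For type II we have $\hat\gamma_{j+1}\ge(\min\Theta)\hat\gamma_j$. So either all the $\hat\gamma_j$ vanish, which gives type I, or they are all positive from some index on.

For $j$ in that tail, the ratios $\gamma_{i_\nu+j+1}/\gamma_{i_\nu+j}$ lie in $\Theta$ and converge, so they are eventually constant in $\nu$. Hence for fixed $k>j$ we have $\hat\gamma_k/\hat\gamma_j=\gamma_{i_\nu+k}/\gamma_{i_\nu+j}$ for large $\nu$. The tail is therefore of type II. ∎

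**LEMMA 2.2.** *Let $f$ be regular, and let $\{\gamma_j\}_{j\ge0}$ be of type I or have a tail of type II.*

*(i) Every infinite level chain with these parameters contains a stationary point.*

*(ii) If the parameters are bounded, there is no infinite linearised level chain with these parameters at any stationary point.*

PROOF. (i) For type I use (b). Otherwise discard an initial segment, so that the parameters are of type II, and suppose that no $z_j$ is stationary. Then $z_{j+1}\ne z_j$, and (c) gives $z_{j+2}=z_j$ for all $j$. Subtracting the equations (2.1) for steps $0$ and $2$ gives

$$(\gamma_0^2-\gamma_2^2)\,W(z_0)(z_1-z_0)=0.$$

This contradicts (a), since $\gamma_0\neq\gamma_2$.

(ii) Suppose that such a chain exists. If $u_j\neq0$ and $u_{j+1}=0$, then (2.2) gives

$$u_j^THu_j=u_j^T(G+\gamma_j^2W)u_j>0=u_{j+1}^THu_{j+1},$$

which is impossible. So every $u_j$ is nonzero, and

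$$R(\gamma_j,\dots,\gamma_{j+p-1})=0\qquad\text{for all }j. \tag{2.3}$$

For type I this contradicts (d), so we may again assume type II.

By (d), $R(0,\dots,0)\ne0$, so $R$ has no zero in some cube $[0,\varepsilon]^p$. Put $\kappa=\min(1,\min\Theta)$. Since $\gamma_{j+1}\ge\kappa\gamma_j$, equation (2.3) forces $\gamma_{j+p-1}>\kappa^{p-1}\varepsilon$ for all $j$. The parameters are thus bounded above and away from zero. Consequently the vectors

$$\pi=(\gamma_j,\dots,\gamma_{j+p-1})/\gamma_j$$

take only finitely many values.

For each such $\pi$, the rational function $s\mapsto R(s\pi)$ is nonzero at $s=0$, and so has finitely many zeros. By (2.3) the $\gamma_j$ take finitely many values. But a sequence of type II takes each value at most twice. ∎

The next lemma produces linearised chains by rescaling. We allow $f$ to vary, for use in Theorem 2.2.

**LEMMA 2.3.** *Let $z$ be a stationary point of $F$ at which $A$ has rank $p$. Let $f^\nu\to f$ in $C^2$ near $z$, and let $z^\nu\to z$ be stationary points of $F^\nu=\|f^\nu\|^2$. Suppose that $0<\delta_\nu=\|x_0^\nu-z^\nu\|\to0$. For each $j<m\le\infty$, suppose that $x^\nu_{j+1}$ follows $x^\nu_j$ for $f^\nu$ with parameter $\gamma_j^\nu\to\gamma_j<\infty$, and that*

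$$F^\nu(x^\nu_{j+1})-F^\nu(x^\nu_j)=o(\delta_\nu^2).$$

*Then there is a linearised level chain of $m$ steps at $z$ with parameters $\gamma_j$.*

PROOF. Pass to a subsequence on which $(x_0^\nu-z^\nu)/\delta_\nu$ tends to a unit vector $u_0$. Suppose that $(x_j^\nu-z^\nu)/\delta_\nu\to u_j$. Taylor's formula and the uniform convergence of the Hessians give

$$\frac{g^\nu(x_j^\nu)}{\delta_\nu}\to Hu_j,\qquad \frac{F^\nu(x_j^\nu)-F^\nu(z^\nu)}{\delta_\nu^2}\to u_j^THu_j .$$

For $j<m$, the matrix in (2.1) tends to the nonsingular matrix $G+\gamma_j^2W$. Hence $(x_{j+1}^\nu-z^\nu)/\delta_\nu$ tends to the vector $u_{j+1}$ of (2.2). By induction both limits hold for every $j$, and the second shows that the $u_j^THu_j$ are equal. ∎

In place of boundedness of $\{\gamma_i\}$ we use a weaker condition, which the algorithm will satisfy automatically. Call $\{\gamma_i\}$ *controlled* if for every compact $K\subset\mathbb R^p$ there are a compact $K'$ and a number $\gamma_K$ such that

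$$x_{i+1}\in K\ \Longrightarrow\ \gamma_{i+1}\le\max(\gamma_i,\gamma_K), \tag{2.4}$$

$$x_i\in K\ \Longrightarrow\ x_k\in K'\text{ and }\gamma_k\le\gamma_K\text{ for some }k\ge i. \tag{2.5}$$

Every bounded sequence is controlled.

**THEOREM 2.1.** *Let $f$ be regular. Let $x_{i+1}$ follow $x_i$ with parameter $\gamma_i$, where $\{\gamma_i\}$ is controlled and of type I or II, and suppose that*

$$F(x_{i+1})\le F(x_i)\qquad\text{for all }i.$$

*Assume that $n\ge2p$, or that $\{x_i\}$ is bounded, or that $\inf\gamma_i>0$. Then either $\|x_i\|\to\infty$, or $\{x_i\}$ converges R-linearly to a nondegenerate stationary point of $F$.*

PROOF. Suppose that $\|x_i\|$ does not tend to infinity. By (2.5) there are indices $i_\nu\to\infty$ along which $(x_i,\gamma_i)$ is bounded.

Along any such indices $x_{i+1}$ is also bounded. This is trivial if $\{x_i\}$ is bounded, and in the other two cases (a) makes the matrices in (2.1) uniformly positive definite. By (2.4), $\gamma_{i+1}$ is bounded along these indices too. By induction and a diagonal argument, we may assume that $(x_{i_\nu+j},\gamma_{i_\nu+j})$ converges for each $j\geq 0$.

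Since $\{F(x_i)\}$ converges, the limits form an infinite level chain. By Lemmas 2.1 and 2.2(i), this chain contains a stationary point $z$. Thus there is a subsequence on which $x_i\to z$ and $\gamma_i$ is bounded.

Choose a closed ball $K$ about $z$, of radius $\rho$, on which $A$ has rank $p$. There are constants $L,C>1$ such that, whenever $x\in K$ and $x'$ follows $x$ with any parameter,

$$\|x'-z\|\le L\|x-z\|,\qquad F(x)-F(z)\le C\|x-z\|^2. \tag{2.6}$$

Let $\bar\gamma\ge\gamma_K$ bound $\gamma_i$ on the subsequence. We claim that there is an integer $N\ge1/\rho$ such that, for all $i$,

$$\|x_i-z\|\le\frac1N,\quad\gamma_i\le\bar\gamma\quad\Longrightarrow\quad F(x_i)-F(x_{i+N})\ge\frac{\|x_i-z\|^2}{N}. \tag{2.7}$$

Otherwise, for each large $N$ there is an index $i_N$ violating (2.7). Monotonicity of $F(x_i)$ gives $x_{i_N}\ne z$. For fixed $j$ and $N\ge L^j/\rho$, the points $x_{i_N},\dots,x_{i_N+j}$ lie in $K$ by (2.6), so $\gamma_{i_N+j}\le\bar\gamma$ by (2.4). Pass to a diagonal subsequence on which these parameters converge for every $j$. For $N>j$ we have

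$$0\le F(x_{i_N+j})-F(x_{i_N+j+1})<\|x_{i_N}-z\|^2/N .$$

Lemma 2.3 now gives an infinite linearised level chain with parameters at most $\bar\gamma$. This contradicts Lemmas 2.1 and 2.2(ii), and proves (2.7).

The numbers $e_i=F(x_i)-F(z)$ decrease to zero. Choose $i_0$ which satisfies the premises of (2.7) and has $L^2Ne_{i_0}\le N^{-2}$. If $i\ge i_0$ satisfies these premises, then

$$\|x_i-z\|^2\le N(e_i-e_{i+N})\le Ne_i. \tag{2.8}$$

It follows from (2.6) that $\|x_{i+1}-z\|\le1/N$, and then from (2.4) that $\gamma_{i+1}\le\bar\gamma$. By induction (2.8) holds for all $i\ge i_0$. Combining it with (2.6) gives

$$e_{i+N}\le\Bigl(1-\frac1{CN}\Bigr)e_i,\qquad i\ge i_0.$$

Hence $e_i$ tends to zero R-linearly, and by (2.8) so does $\|x_i-z\|$. ∎

For parameters in $\Gamma$ there is a uniform estimate, which does not require $F$ to decrease.

**THEOREM 2.2.** *Let $f$ be regular, let $K$ be compact, and let $\bar\gamma<\infty$. There is a $c>0$ such that, whenever $x_0,\dots,x_{p+1}\in K$ follow one another with parameters in $\Gamma\cap[0,\bar\gamma]$,*

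$$\sum_{j=0}^{p}|F(x_{j+1})-F(x_j)|\ \ge\ c\,\|\nabla F(x_0)\|^2. \tag{2.9}$$

*One constant $c$ serves for all residual functions sufficiently close to $f$ in $C^2$ on a fixed closed ball containing $K$ in its interior.*

PROOF. Otherwise there are $f^\nu\to f$, with corresponding points $x_j^\nu\in K$ and parameters in $\Gamma\cap[0,\bar\gamma]$, such that

$$\sum_{j=0}^{p}|F^\nu(x^\nu_{j+1})-F^\nu(x^\nu_j)|<\nu^{-1}\|\nabla F^\nu(x_0^\nu)\|^2. \tag{2.10}$$

Along a subsequence, the points and parameters converge to a level chain for $f$ with parameters in $\Gamma$. By (b) its first point $z$ is stationary.

Since $H(z)$ is nonsingular, $F^\nu$ has a stationary point $z^\nu\to z$. The strict inequality in (2.10) shows that $x_0^\nu\ne z^\nu$. Its right side is $o(\|x_0^\nu-z^\nu\|^2)$. Lemma 2.3 therefore gives a linearised level chain of $p$ steps with parameters in $\Gamma$, contrary to (d). ∎

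It remains to show that regularity is typical. Call a finite dimensional space $V$ of real $C^2$ functions on $\mathbb R^p$ *rich* if its members can take

- arbitrary values and gradients at any $p+3$ distinct points, and
- an arbitrary value, gradient and Hessian at any one point.

The polynomials of degree at most $d$ form a rich space when $d\ge2p+5$. The second property is clear. For the first, fix one of the points. For each other point choose an affine function which vanishes there but not at the fixed point. The product of their squares, times a further affine function, takes any prescribed value and gradient at the fixed point and vanishes with its gradient at the others.

**THEOREM 2.3.** *Let $f^0:\mathbb R^p\to\mathbb R^n$ be any $C^2$ function, with $p<n$. Then $f=f^0+q$ is regular for Lebesgue almost every $q\in P$, in each of the following cases.*

*(i) $P=V^n$, where $V$ is rich.*

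*(ii) $P=\mathbb R^n$ is the space of constant vectors, and the span of $1,f^0_1,\dots,f^0_n$ is rich.*

PROOF. We use two standard facts about semialgebraic sets [3, Chapters 2 and 9]. Such a set is a finite union of smooth submanifolds. Its dimension is at most the dimension of its image under a projection plus the largest dimension of a fibre. We also use the fact that a $C^1$ map into $P$ from a manifold of smaller dimension has null image.

*Counting chains.* Fix $k\le p+3$, $m\in\{k-1,k\}$, $e\in\{0,1\}$, and numbers $\beta_0,\dots,\beta_{m-1}\ge0$. Consider level chains $z_0,\dots,z_m$ in which $z_0,\dots,z_{k-1}$ are distinct. If $m=k$, require $z_k$ to equal a specified earlier point. Let the parameters be $s\beta_j$, where $s=1$ if $e=0$, and $s>0$ is free if $e=1$. We claim that, for almost every $q$, no such chain exists provided that

$$mp+k-1>kp+e. \tag{2.11}$$

Write $\zeta=(z_0,\dots,z_{k-1},s)$. It ranges over a manifold of dimension $kp+e$.

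In case (i), richness makes

$$J:(\zeta,q)\mapsto\bigl(\zeta,(v_j,A_j)_{j<k}\bigr),\qquad v_j=f(z_j),\quad A_j=A(z_j),$$

a $C^1$ submersion. If a semialgebraic set $Z$ in the target has codimension greater than $kp+e$, then $J^{-1}(Z)$ is a finite union of manifolds of dimension less than $\dim P$. Hence

$$\text{for almost every }q,\quad J(\zeta,q)\notin Z\ \text{ for all }\zeta. \tag{2.12}$$

Let $Z$ be defined by the equations of the chain. It is semialgebraic because $G$ and $W$ are polynomials in $A$. To bound its dimension, fix $\zeta$ and the common value $t$ of the $\|v_j\|^2$.

Let $j<m$. The matrices $A_j$ of rank $r$ form a set of dimension $np-(n-r)(p-r)$. Given $A_j$, equation (2.1) prescribes $A_j^Tv_j$. So $v_j$, if it exists, lies in the intersection of a sphere with an affine space of dimension $n-r\ge1$. This intersection has dimension at most $n-r-1$. The pairs $(v_j,A_j)$ therefore form a set of dimension at most

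$$\max_{0\le r\le p}\ \{np-(n-r)(p-r)+n-r-1\}= np+n-p-1 .$$

For $m\le j<k$ the bound is $np+n-1$. Allowing one dimension for $t$, we find that $Z$ has codimension at least $mp+k-1$. The claim follows from (2.11) and (2.12).

In case (ii), the matrices $A,G,W$ do not depend on $q$. The $mp+k-1$ equations of the chain are $C^1$ in $(\zeta,q)$ and affine in $q$, with linear parts

$$A(z_j)^Tq\quad(j<m),\qquad 2\bigl(f^0(z_j)-f^0(z_0)\bigr)^Tq\quad(1\le j<k).$$

Apart from the factor 2, these are gradients and differences of values of the function $q^Tf^0$. They are linearly independent by richness. The solutions $(\zeta,q)$ thus form a manifold of codimension $mp+k-1$, whose dimension is less than $\dim P$ by (2.11). This proves the claim in case (ii).

*Condition (b).* Consider a level chain $z_0,\dots,z_{p+1}$ with $z_0$ nonstationary, so that $z_1\ne z_0$. Take $e=0$ and $\beta_j\in\Gamma$. If all its points are distinct, take $k=p+2$ and $m=p+1$. Then (2.11) reads $(p+1)^2>p(p+2)$. Otherwise let $z_k$ be the first point that repeats an earlier one. Then $k\ge2$, and (2.11) holds with $m=k$. There are countably many cases, so (b) holds for almost every $q$.

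*Condition (c).* After discarding an initial segment, suppose that $z_0,z_1,z_2$ are distinct. Take $e=1$ and $s=\gamma_0$, so that the $\beta_j$ lie in the countable multiplicative group generated by $\Theta$. If $z_0,\dots,z_{p+2}$ are distinct, take $k=p+3$ and $m=p+2$. Then (2.11) reads $p^2+3p+2>p^2+3p+1$. Otherwise the first repetition occurs at some $k$ with $3\le k\le p+2$, and (2.11) holds with $m=k$. Again there are countably many cases.

*Condition (a).* In case (ii), richness makes $A$ of rank $p$ everywhere. In case (i), apply (2.12) with $k=1$ and $e=0$ to the following sets.

- Some column of $A$ is zero. The codimension is $n>p$.
- $A^Tv=0$ and $\operatorname{rank}A=r<p$. The codimension is $(n-r)(p-r)+r\ge2(p-r)+r>p$.
- If $n\ge2p$, the set where $\operatorname{rank}A<p$. The codimension is $n-p+1>p$.

This proves (a). The same argument applied to $v=0$ shows that, in case (i), $f$ has no zero for almost every $q$.

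*Condition (d).* Fix $(\gamma_0,\dots,\gamma_{p-1})\in\Gamma^p$. We first show that, for any positive definite $G$ and $W$, the polynomial $H\mapsto R$ on symmetric matrices is not identically zero.

A linear change of variables reduces to $W=I$ and $G=\operatorname{diag}(a_1,\dots,a_p)$. For $H=\operatorname{diag}(\mu_1,\dots,\mu_p)$ we have

$$Q_j(u)=\sum_{k=1}^p\phi_{jk}(\mu_k)\,u_{(k)}^2,\qquad \phi_{jk}(\mu)=\mu\Bigl[\,\prod_{l<j}\Bigl(1-\frac{\mu}{a_k+\gamma_l^2}\Bigr)^2-1\Bigr],$$

where $u_{(k)}$ is the $k$th coordinate of $u$. For fixed $k$, the polynomials $\phi_{1k},\dots,\phi_{pk}$ have the distinct degrees $3,5,\dots,2p+1$. So the vectors $(\phi_{jk}(\mu))_{j=1}^p$ span $\mathbb R^p$ as $\mu$ varies. We can therefore choose $\mu_1,\dots,\mu_p$ in turn to make the matrix $(\phi_{jk}(\mu_k))$ nonsingular. The only common complex zero of the $Q_j$ is then $u=0$, so $R\neq0$.

In case (i), put

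$$S=\{(x,v,A):A^Tv=0,\ v\ne0,\ \operatorname{rank}A=p\}.$$

This is a submanifold of codimension $p$. Its preimage $Y=J^{-1}(S)$, for $k=1$ and $e=0$, is a $C^1$ manifold of dimension $\dim P$, and $J:Y\to S$ is a submersion.

In case (ii), put $Y=\{(x,q):A(x)^T(f^0(x)+q)=0\}$. Since $A$ has rank $p$, this too is a $C^1$ manifold of dimension $\dim P$, and $(x,q)\mapsto x$ is a submersion on $Y$.

In both cases the fibres of the submersion are affine spaces on which $G$ and $W$ are constant and positive definite. On each fibre $H=G+\sum_lf_l\nabla^2f_l$ is an affine function of $q$. By richness it maps the fibre onto the symmetric matrices. In case (i) this uses $v\ne0$. In case (ii) it uses the freedom to prescribe both the gradient and the Hessian of $q^Tf^0$ at $x$.

The closed subset $\{R=0\}$ of $Y$ therefore meets each fibre in a null set. By Fubini's theorem in submersion charts it is null in $Y$. As $\dim Y=\dim P$, its projection to $P$ is null. For almost every $q$, each stationary point $x$ has $(x,q)\in Y$, by the proof of (a). A union over the countable set $\Gamma^p$ now gives (d). ∎

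*Remark (i).* Theorem 2.2 recovers the test (1.3) over blocks of steps. The predicted reduction $F(x_i)-\|r_i\|^2=-g^Th_i$ is at most $F(x_i)$, and near stationary points it is at most $\|G^{-1}\|\|g\|^2$. On $K$ it is therefore at most a constant times $\|\nabla F(x_i)\|^2$. So, under the hypotheses of Theorem 2.2, every sequence in $K$ along which $F$ does not increase satisfies

$$F(x_i)-F(x_{i+p+1})\ge2\sigma'\bigl(F(x_i)-\|r_i\|^2\bigr)$$

for a fixed $\sigma'>0$. Summing (2.9) also shows that at most $(p+1)F(x_1)/(c\varepsilon^2)$ of its points have $\|\nabla F\|\ge\varepsilon$.

*Remark (ii).* Let $f$ be regular, and let the iterates be bounded, with bounded parameters of type I. By (2.9), all limit points are stationary as soon as $F(x_{i+1})-F(x_i)\to0$, even if $F$ is allowed to increase.

*Remark (iii).* Richness is preserved on multiplying $V$ by $e^{-\|x\|^2}$, so the perturbation in case (i) can be uniformly small together with its first two derivatives. In particular, for fixed $K$ and $\bar\gamma$, an estimate (2.9) holds on an open dense set of $C^2$ problems.

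Case (ii) keeps the model fixed, and gives regularity with probability one when the data have a density. An example is the model $e^{t^Tx}$, observed at all nonnegative integer vectors $t$ with coordinate sum at most $2p+5$. These functions span the polynomials of degree at most $2p+5$ in the exponentials of the coordinates of $x$.

We now apply the results to the following procedure.

**Algorithm**

1. Choose $x_1$, an initial $\gamma>0$, and constants $E>1$ and $0<D<1$. Set $i=1$.
2. If $x_i$ is stationary, stop.
3. Solve (2.1) at $x_i$ for $x'$. If $F(x')\ge F(x_i)$, replace $\gamma$ by $E\gamma$ and repeat this step.
4. Set $x_{i+1}=x'$ and $\gamma_i=\gamma$.
5. Replace $\gamma$ by $D\gamma$, either always (Marquardt's rule) or only when the first trial in step 3 succeeded (Osborne's rule).
6. Increase $i$ by one and return to step 2.

**COROLLARY 2.1.** *Fix $E$, $D$, the initial $\gamma$ and the scaling, and let $f^0$ and $P$ be as in Theorem 2.3. For almost every $q\in P$, the algorithm applied to $f^0+q$ has the following properties for all $x_1$ simultaneously.*

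*(i) Every bounded run stops at, or converges R-linearly to, a nondegenerate stationary point.*

*(ii) If $n\ge2p$, every other run satisfies $\|x_i\|\to\infty$.*

*If $\log E/\log D$ is irrational, the exceptional set of $q$ can be taken independent of the initial $\gamma$.*

PROOF. Let $\gamma^{(0)}$ be the initial value. If $\log E/\log D$ is rational, then $E$ and $D$ are integer powers of some $\omega>1$. The parameters are of type I for $\Gamma=\{0\}\cup\{\gamma^{(0)}\omega^k:k\in\mathbb Z\}$, and we may take $\Theta=\{1\}$.

Otherwise take $\Gamma=\{0\}$ and $\Theta=\{E^a,DE^a:a=0,1,\dots\}$. Neither depends on $\gamma^{(0)}$. Iteration $i+1$ either contains a rejection or is followed by a multiplication by $D$. So for $k\ge i+2$ we have $\gamma_k/\gamma_i=E^aD^b$, with nonnegative integers $a,b$ not both zero. This ratio is not $1$, and the parameters are of type II.

By Theorem 2.3 we may assume that $f$ is regular. To apply Theorem 2.1, we show that step 3 terminates and that the parameters are controlled.

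Let $K$ be compact, and let $K'$ be the set of points within distance $1$ of $K$. Choose $w,M>0$ such that $W\succeq wI$, $\|g\|\le M$ and $\|H\|\le M$ at all points within distance $2$ of $K$. Choose $\gamma_*$ with $M/(w\gamma_*^2)<1-D^2$.

At a nonstationary $x\in K'$, the step $h$ satisfies $-g^Th\ge\gamma^2w\|h\|^2$. For $\gamma\ge\gamma_*$ it follows that

$$\|h\|\le\frac{M}{w\gamma^2}<1,\qquad F(x+h)-F(x)\le(M-2\gamma^2w)\|h\|^2<0 .$$

So step 3 terminates, and the accepted value is at most the larger of the first trial value and $E\gamma_*$. The first trial value at iteration $i+1$ is at most $\gamma_i$. This gives (2.4) with $\gamma_K=E\gamma_*$.

Now let $x_i\in K$. As long as the iterates lie in $K'$ and the first trial values are at least $\gamma_*$, these values are accepted and decrease by the factor $D$. The corresponding steps have total length at most

$$\frac{M}{w\gamma_*^2}\,(1+D^2+D^4+\cdots)<1 .$$

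The iterates therefore remain in $K'$ up to an index $k$ whose first trial value is below $\gamma_*$. Then $\gamma_k\le E\gamma_*$, which proves (2.5). ∎

## 3. Notes and examples

The rational case of Corollary 2.1 includes Marquardt's choice $D=1/E$. The irrational case includes the values $E=1.5$, $D=0.5$ recommended in [11]. The proof is unchanged if trials with $F(x')=F(x_i)$ are accepted.

The following examples, all with $W=I$, show the limits of the results. The first two use the problem of fitting a phase,

$$f(x)=(\cos x-a,\ \sin x),\qquad a>0. \tag{3.1}$$

Here $F=1+a^2-2a\cos x$ and $G=1$, so Marquardt's scaling also gives $W=1$. The step is $x'=x-a\sin x/(1+\gamma^2)$.

*Note (i). Exceptional problems exist for every $E$ and $D$.*

Choose $\xi\in(0,\pi/2)$ so small that $2\xi\cot\xi-1>D^2$, and put $a=2\xi/\sin\xi$. The function $\varphi(t)=a\sin t-t$ satisfies $\varphi(\xi)=\xi$, $\varphi'(\xi)>D^2$, and $\varphi(t)<t$ on $(\xi,\pi/2)$. Choose $\kappa>D^2$ and $0<\eta<\pi/2-\xi$ with $\varphi'\ge\kappa$ on $[\xi,\xi+\eta]$. Suppose that

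$$|x|=\xi+d,\qquad 0<d\le\eta,\qquad a\gamma^2\le(\kappa-D^2)d. \tag{3.2}$$

Then $|x'|=\xi+d'$, where

$$D^2d\le\kappa d-a\gamma^2\le d'<d.$$

The first trial thus reduces $F$, and (3.2) holds again for $x'$ and $D\gamma$. The run stays in $\xi<|x|\le\xi+\eta$, and none of its limit points is stationary.

This happens for an interval of values of $a$, and rotating the data vector $(a,0)$ only translates $x$. Failure therefore occurs for an open set of data vectors. So the condition on the model in Theorem 2.3(ii) cannot simply be omitted.

*Note (ii). Boundedness of the parameters is not enough, even for almost every $f$.*

Take $a=3$ in (3.1), and let $0.29\le|x|\le0.41$. Then $|x'|<0.8$ for $0\le\gamma\le1$, with $|x'|>0.5$ at $\gamma=0$ and $|x'|<0.2$ at $\gamma=1$.

Let $\tilde f$ be sufficiently close to $f$ in $C^1[-1,1]$, and put

$$U=\{x\in[-1,1]:F(0.3)\le\tilde F(x)\le F(0.4)\}.$$

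This compact set lies in $0.29\le|x|\le0.41$ and contains no stationary point of $\tilde F$. For $x\in U$, the point $x'$ computed from $\tilde f$ stays in $[-1,1]$ as $\gamma$ runs over $[0,1]$. Meanwhile $\tilde F(x')$ passes from above $F(0.4)$ to below $F(0.3)$. Some $\gamma\in[0,1]$ therefore gives

$$\tilde F(x')=\tfrac12\bigl(\tilde F(x)+F(0.3)\bigr).$$

Starting from $x_1=0.35$, we obtain a sequence in $U$ with bounded parameters along which $\tilde F$ strictly decreases. This holds for an open set of problems $\tilde f$.

*Note (iii). The number $p+1$ of steps in (2.9) is the least possible, for every $p$.*

Take $n=p+1$; for larger $n$ append zero residuals. Fix $\gamma\in\Gamma$, and let $T$ be the map $x\mapsto x'$ with this parameter. Let $b_1,\dots,b_p$ be the coordinate vectors, and put $z_j=jb_1$ for $0\le j\le p$. Choose a polynomial map $f$ with

$$f(z_j)=\begin{bmatrix}-(1+\gamma^2)b_1\\1\end{bmatrix},\qquad A(z_j)=\begin{bmatrix}I\\0\end{bmatrix},\qquad \nabla^2f_{p+1}(z_j)=\gamma^2\nabla^2f_1(z_j).$$

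Then $z_0,\dots,z_p$ is a level chain of nonstationary points. Differentiating (2.1) gives

$$(1+\gamma^2)\bigl(\nabla T(z_j)-I\bigr)=-(I+X_j),$$

where row $l$ of $X_j$ is $b_1^T\nabla^2f_l(z_j)$, for $l\le p$. These rows are at our disposal, so the matrices $\nabla T(z_j)$ can be prescribed arbitrarily.

Choose them so that, for $1\le j\le p$, the Jacobian of $T^j$ at $z_0$ is invertible with first row $(b_1+b_j)^T$. Since $\nabla F(z_j)=-2(1+\gamma^2)b_1$, the map

$$x\mapsto\bigl(F(T^jx)-F(x)\bigr)_{j=1}^p$$

vanishes at $z_0$ and has Jacobian $-2(1+\gamma^2)I$ there. This zero persists under $C^2$-small changes of $f$. Every nearby problem therefore has a level chain of $p$ steps starting at a nonstationary point, and (2.9) with only $p$ terms fails for all of them.

*Note (iv).* Theorem 2.3 does not decide whether a particular problem is regular. For an exceptional problem, Osborne's theorem with $\sigma>0$ remains the available guarantee. As in that theorem, the stationary point reached need not be a minimum.
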